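# Hidden Covariates That Are Not Confounders: Sharp Sensitivity Analysis for Differences-in-Differences with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences-in-differences (DID) studies with binary outcomes can be analyzed by applying McNemar's test to matched quadruples. Keele, Small, Hsu and Fogarty bound the bias of this test by two parameters, which measure how strongly a hidden covariate predicts treatment and outcome. Their bound says that a covariate unrelated to treatment causes no bias. We ask whether such a covariate can overturn a DID finding. It can, even when it is time-invariant, so the two-parameter bound is invalid. We derive the sharp bound in closed form. We then show that the bias depends on how much the groups differed before treatment, and that quadruples discarded by McNemar's test measure this difference. We find the exact set of quadruple frequencies compatible with no effect and construct a test that is valid in finite samples. Against alternatives with constant odds ratios, it has the largest design sensitivity of any test that conditions on the pair totals. In a study of election day registration, a covariate with no relation to treatment and an odds ratio of 1.57 with turnout is enough to make McNemar's test inconclusive.

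## 1 Assessing policy changes with binary outcomes when a predictor of the outcome is unobserved

Many policies are judged by a binary outcome, such as whether a citizen votes or a patient is readmitted. A common design compares a group that receives the policy with one that does not, both before and after the change. For example, Keele, Small, Hsu and Fogarty (2019), hereafter KSHF, compare turnout in Wisconsin and Illinois before and after Wisconsin adopted election day registration.

Such studies never measure every strong predictor of the outcome. An investigator may still argue that an omitted predictor, say interest in politics, is distributed alike in the two groups and is therefore harmless. We examine that argument.

### 1.1 Sensitivity analysis for matched quadruples

KSHF form quadruples from one treated–control pair in each period. Each quadruple has its own baseline, time trend and group difference on the logit scale. Conditioning removes these parameters and leads to McNemar's test.

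Their sensitivity analysis lets a hidden covariate multiply the odds of treatment by at most $\Lambda$ and the odds of the outcome by at most $\Delta$. In their Section 3.5 and appendix, they conclude that the odds in McNemar's test are at most

$$G(\Lambda,\Delta)=\frac{\Lambda^2\Delta^2+1}{\Lambda^2+\Delta^2}. \tag{1}$$

This extends the amplification $A(\Lambda,\Delta)=(\Lambda\Delta+1)/(\Lambda+\Delta)$ for matched pairs (Gastwirth, Krieger and Rosenbaum 1998; Rosenbaum and Silber 2009). Since $G(1,\Delta)=1$, it supports the investigator's argument.

### 1.2 Motivating a sensitivity analysis for covariates that are not confounders

There is reason for doubt. Omitting a predictor shrinks a nonzero odds ratio toward one even without confounding (Gail, Wieand and Piantadosi 1984; Greenland, Robins and Pearl 1999). Unequal shrinkage is known to distort comparisons of logit coefficients across samples (Allison 1999; Mood 2010). In a paired study the null odds ratio is one, so there is nothing to shrink. In a DID study the groups may differ under the null hypothesis, and the difference may shrink more in one period than in the other.

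The mechanism is therefore familiar. Our contribution is to determine exactly how much bias it can produce in matched quadruples, alone or together with confounding, and which findings survive it. We know of no earlier solution to either problem.

Gart (1969) and Zhang et al. (2011) compare paired odds ratios under a common group difference. Leppälä (2026) gives E-values for a single odds ratio. Rambachan and Roth (2023), Leavitt (2026) and Wang et al. (2026) develop sensitivity analyses for parallel trends in means. The view that a DID finding is less convincing when the groups already differed before treatment goes back to Campbell (1969) and is stressed by KSHF. It plays no role in (1), but it emerges from the sharp analysis.

Section 2 gives the model and a counterexample to (1). Section 3 develops the sensitivity analysis, and Section 4 returns to election day registration. Longer proofs are in the appendix.

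## 2 Differences-in-Differences with Binary Outcomes

### 2.1 Notation

There are $I$ quadruples. Quadruple $i$ has a pair of subjects $j=1,2$ in each period $t=1,2$. One subject in each pair has $Z_{ij}^{(t)}=1$, meaning that the subject belongs to the group treated in period 2. Each subject has a binary response $R_{ij}^{(t)}$ and an unobserved covariate $u_{ij}^{(t)}\in[0,1]$. The labels $j$ are arbitrary, so a test is a function of the responses classified by quadruple, group and period.

A pair is *discordant* if its responses differ. A discordant pair is *positive* if the subject in the treated group has the event, and *negative* otherwise. Let $\theta_{it}$ be the log odds that the pair is positive, given that it is discordant.

A quadruple with two discordant pairs is one of three types:

- *up*, if it is negative before and positive after;
- *down*, if it is positive before and negative after;
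- *same*, if the two signs agree.

Put $m=(\theta_{i1}+\theta_{i2})/2$ and $h=(\theta_{i2}-\theta_{i1})/2$. When the pairs are independent, the conditional probabilities of the three types are

$$(X,Y,N)\ \propto\ (e^{h},\ e^{-h},\ 2\cosh m). \tag{2}$$

The test of KSHF compares the up and down quadruples. It is exact when $X/Y=\exp(\theta_{i2}-\theta_{i1})$ equals one.

### 2.2 A Model of Additive Bias on the Logit Scale

We use the model of KSHF for the hypothesis of no treatment effect. The $2I$ pairs are independent. Within a pair,

$$\frac{\Pr(Z_{i1}^{(t)}=1)}{\Pr(Z_{i2}^{(t)}=1)}=\exp\{\lambda_t(u_{i1}^{(t)}-u_{i2}^{(t)})\}.$$

Given the assignments, the responses are independent with

$$\operatorname{logit}\Pr(R_{ij}^{(t)}=1)=\mu_i+\alpha_i1\{t=2\}+\beta_iZ_{ij}^{(t)}+\delta_tu_{ij}^{(t)}.$$

The parameters $\mu_i,\alpha_i,\beta_i$ are unrestricted. We assume $|\lambda_t|\le\lambda=\log\Lambda$ and $|\delta_t|\le\delta=\log\Delta$, with $\Delta>1$. We call this the *null model at* $(\Lambda,\Delta)$.

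We also allow $\lambda_t$ and $\delta_t$ to vary with $i$. This makes our validity statements stronger. The freedom is needed only for the converse half of Result 2, and for Result 3(c) when $\theta_1\theta_2<0$.

### 2.3 A Counterexample

Assign treatment by a fair coin, so that $\Lambda=1$. In both periods let the two subjects have $u=1$ and $u=0$. Take $e^{\mu_i}=1/9$ and $e^{\alpha_i}=e^{\beta_i}=e^{\delta_1}=e^{\delta_2}=9$. The risks are as follows.

| | control, $u=0$ | control, $u=1$ | treated, $u=0$ | treated, $u=1$ |
|---|---|---|---|---|
| period 1 | 0.1 | 0.5 | 0.5 | 0.9 |
| period 2 | 0.5 | 0.9 | 0.9 | 81/82 |

Averaging over the coin gives

$$e^{\theta_{i1}}=\frac{0.81+0.25}{0.01+0.25}=\frac{53}{13},\qquad e^{\theta_{i2}}=\frac{81/164+0.09}{1/164+0.09}=\frac{1197}{197}.$$

Thus $X/Y\approx1.49$, whereas (1) requires $X/Y\le1$. There is no effect and no confounding, and the covariate does not change over time. Yet the test rejects with probability tending to one as $I\to\infty$.

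KSHF condition on one further statistic, which depends on the labels. A bound that held for each value of that statistic would also hold on average, so the example refutes their conditional bound as well.

## 3 Sensitivity Analysis

### 3.1 Bounds for a Single Pair

Write $f(w,x)=\log A(e^w,e^x)$. This function is symmetric in its arguments and odd in each, and

$$\frac{\partial f}{\partial w}=\frac{\sinh x}{\cosh w+\cosh x}. \tag{3}$$

For $x>0$, this derivative lies in $(0,1)$ and decreases in $|w|$, and $f(w,x)\to x$ as $w\to\infty$.

Fix a pair and drop the indices. Label its subjects so that $x=\delta_t(u_1-u_2)\ge0$, and put $\ell=\lambda_t(u_1-u_2)$. Then $x\le\delta$ and $|\ell|\le\lambda$. Let $\omega$ be the odds of the event for subject 2 in the control group, and let $B=e^\beta$.

The normalizing constant for the two responses depends on which subject is treated. It is $n_1=(1+\omega Be^x)(1+\omega)$ if subject 1 is treated, and $n_2=(1+\omega B)(1+\omega e^x)$ otherwise. Hence

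$$e^\theta=\frac{e^\ell\omega Be^x/n_1+\omega B/n_2}{e^\ell\omega/n_1+\omega e^x/n_2},$$

which is to say

$$\theta=\beta+f(\ell-c,\,x),\qquad c=\log(n_1/n_2). \tag{4}$$

The term $c$ is missing from the derivation of (1). That derivation takes the distribution of the assignments to be unchanged by conditioning on statistics of the responses. The normalizing constants cancel when the assignment is held fixed, but they do not cancel between assignments.

Suppose $\beta\ge0$. Then

$$e^c=1+\frac{(B-1)(e^x-1)}{1/\omega+B+e^x+\omega Be^x}.$$

So $c\ge0$, and $c\to0$ as $\omega\to0$ or $\omega\to\infty$. The maximum is at $\omega=(Be^x)^{-1/2}$, where $c=2f(\beta/2,x/2)\le x$. Define

$$f_0=f(\lambda,\delta),\qquad g(b)=f\{\lambda+2f(b/2,\delta/2),\ \delta\}\quad(b\ge0).$$

By (4) and the monotonicity of $f$,

$$L(\beta):=\beta-g(\beta)\ \le\ \theta\ \le\ \beta+f_0=:U(\beta). \tag{5}$$

Taking $x=\delta$ and varying $\ell$ and $\omega$ attains every value in $[L(\beta),U(\beta))$. Recoding the response as $1-R$ gives the case $\beta<0$, with $L(\beta)=-U(-\beta)$ and $U(\beta)=-L(-\beta)$.

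By the chain rule, $g'$ is a product of two derivatives of the form (3), evaluated at nonnegative and increasing arguments. Therefore $0<g'<1$ and $g'$ is decreasing. In particular, $L$ and $U$ are continuous and strictly increasing.

### 3.2 A Corrected Amplification

The two pairs of a quadruple share $\beta_i$. Their values of $\omega$ are unrelated, because $\alpha_i$ is unrestricted. So the closure $\Theta$ of the set of attainable $(\theta_1,\theta_2)$ is the union of the squares $[L(\beta),U(\beta)]^2$. For $b\ge0$, put

$$m_b=b+\frac{f_0-g(b)}2,\qquad h_b=\frac{f_0+g(b)}2 .$$

These are the midpoint and half-width of $[L(b),U(b)]$. Both increase strictly, and $m_b$ runs from $0$ to $\infty$. We claim that

$$(\theta_1,\theta_2)\in\Theta\iff |h|\le h_b\ \text{ for the } b \text{ with } m_b=|m|. \tag{6}$$

To see this, take $m\ge0$ by symmetry. If $|h|\le h_b$, the point lies in the square for $\beta=b$. Otherwise one coordinate is below $L(b)$ and the other is above $U(b)$, which would require both $\beta<b$ and $\beta>b$.

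Since $g(b)\to f(\lambda+\delta,\delta)$ as $b\to\infty$, part (a) of the next result follows. Part (b) is proved in Appendix A.1.

**Result 1.** *(a) In the null model at $(\Lambda,\Delta)$, the supremum of the odds $X/Y$ is*

$$K(\Lambda,\Delta)=A(\Lambda,\Delta)\,A(\Lambda\Delta,\Delta)=\frac{(\Lambda\Delta+1)(\Lambda\Delta^2+1)}{\Delta(\Lambda+\Delta)(\Lambda+1)}.$$

*(b) Suppose the covariate is time-invariant, in the sense that $u_{ij}^{(1)}=u_{ij}^{(2)}$, $\lambda_1=\lambda_2$ and $\delta_1=\delta_2$. Then the supremum is*

$$K_0=A(\Lambda_0,\Delta)\,A(\Delta/\Lambda_0,\Delta),\qquad \Lambda_0=\min(\Lambda,\sqrt\Delta).$$

Given the set of quadruples that are up or down, the number up is stochastically bounded by a binomial variable with success odds $K$. McNemar's test at odds $K$ is therefore valid. At any smaller odds, some null model with identical quadruples makes it reject with probability tending to one.

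In one of the two periods, the covariate acts as though its association with treatment were $\Lambda\Delta$ rather than $\Lambda$. With no confounding at all,

$$K(1,\Delta)=K_0(1,\Delta)=\tfrac12(\Delta+\Delta^{-1}).$$

For each fixed $\Lambda$, $K\to\infty$ as $\Delta\to\infty$, while $G\to\Lambda^2$. No bound on the association with treatment alone can protect McNemar's test. Table 1 shows that (1) can err in either direction.

**Table 1.** The earlier bound $G$ and the sharp bounds.

| $\Lambda$ | $\Delta$ | $G$ | $K$ | $K_0$ |
|---|---|---|---|---|
| 1 | 2 | 1.00 | 1.25 | 1.25 |
| 1 | 5 | 1.00 | 2.60 | 2.60 |
| 1.25 | 4 | 1.48 | 2.67 | 2.19 |
| 2 | 2 | 2.13 | 1.88 | 1.26 |
| 2 | 10 | 3.86 | 11.73 | 5.95 |

### 3.3 What the Pattern of Effects Reveals

The bound $K$ is approached only as $|\beta_i|\to\infty$. We would like to use evidence that the groups do not differ this much. The difficulty is that each quadruple has its own $\beta_i$, and large differences of opposite sign can cancel in the aggregate.

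A large $\beta_i$ of either sign, however, produces quadruples of the same type. These are discarded by McNemar's test, and their frequency limits the bias. To state the limit, define

$$s_b=\tanh h_b,\qquad r_b=\frac{\cosh m_b}{\cosh h_b},\qquad \rho_b=\frac{2-g'(b)}{g'(b)},$$

$$k_b=\rho_b\sinh m_b\cosh h_b-\cosh m_b\sinh h_b .$$

Appendix A.2 shows that $k_b$ increases strictly and has a unique zero $b_0\ge0$. Let $\mathcal P=\mathcal P(\Lambda,\Delta)$ be the set of probability vectors $(X,Y,N)$ that satisfy

$$N\ \ge\ (r_b-k_bs_b)(X+Y)+k_b|X-Y|\qquad\text{for all } b\ge b_0. \tag{7}$$

**Result 2.** *(a) $\mathcal P$ is the closed convex hull of the vectors (2) that arise in the null model at $(\Lambda,\Delta)$.*

*(b) The closure of $\bigcup_\Delta\mathcal P(\Lambda,\Delta)$ is $\{X+Y\le\Lambda N\}$.*

By part (a), the inequalities (7) are all that the null model implies about the three frequencies, however the quadruples differ from one another.

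Part (b) says what remains when $\Delta$ is left unbounded. The only evidence of an effect in these frequencies is then a *reversal* of sign, in more than a fraction $\Lambda/(1+\Lambda)$ of the doubly discordant quadruples.

### 3.4 An Exact Test

Condition on the totals $R_{i1}^{(t)}+R_{i2}^{(t)}$ of all pairs. We call a test *conditional* if it has level $\alpha$ in the null model for every value of these totals. McNemar's test at odds $K$ is one example.

Let $J$ be the number of doubly discordant quadruples, and let $\mathbf n=(n_1,n_2,n_3)$ now denote the counts of the three types. We use the multinomial likelihood ratio statistic (Hoeffding 1965),

$$W(\mathbf n)=\min_{p\in\mathcal P}\sum_{k=1}^3\frac{n_k}{J}\log\frac{n_k/J}{p_k}.$$

The quadruples need not be identically distributed, so we bound the tail of $W$ by backward induction. Let $w$ be its observed value. For count vectors with total $J$, set $V_J(\mathbf n)=1\{W(\mathbf n)\ge w\}$. For count vectors with total $j<J$, set

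$$V_j(\mathbf n)=\max_{p\in\mathcal P}\sum_{k=1}^3p_kV_{j+1}(\mathbf n+\mathbf e_k),$$

where $\mathbf e_k$ is the $k$th unit vector. The $P$-value is $P=V_0(\mathbf 0)$, with $P=1$ if $J=0$. The recursion takes $O(J^3)$ maximizations, and by Appendix A.2 each is a search over the single parameter $b$.

Call an alternative *homogeneous* if the pairs are independent and $\theta_{it}=\theta_t$ for all $i$. The baseline risks may vary freely. Let $\pi$ be the vector (2) for such an alternative.

**Result 3.** *(a) Rejecting when $P\le\alpha$ is a conditional test of level $\alpha$ at every sample size. Moreover, $P\le(J+1)^2e^{-JW}$.*

*(b) If $\pi\notin\mathcal P$, its power tends to one as $J\to\infty$.*

*(c) If $\pi\in\mathcal P$, every conditional test of level $\alpha$ has power at most $\alpha$, at every sample size.*

*(d) If $\theta_1\theta_2\ge0$, then $\pi\in\mathcal P$ if and only if $(\theta_1,\theta_2)$ satisfies the inequality in (6).*

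The design sensitivity is the amount of bias at which the limiting power drops from one (Rosenbaum 2004). Parts (b) and (c) show that no conditional test has a larger design sensitivity against any homogeneous alternative. This includes tests that use quadruples with only one discordant pair.

Part (d) has a further implication. When the association does not reverse, the conditional design sensitivity would be no larger if we knew that all the $\beta_i$ were equal.

### 3.5 Design Sensitivity When There Is No Confounding

We now return to the opening question and set $\Lambda=1$. Consider a homogeneous alternative with $0<\theta_1<\theta_2$.

Here $U(\beta)=\beta$ for $\beta\ge0$. By Result 3(d), the alternative is compatible with the null model exactly when $L(\theta_2)\le\theta_1$. As $\Delta$ grows, $L(\theta_2)$ decreases strictly from $\theta_2$ to $0$, so there is a unique threshold $\tilde\Delta$.

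Appendix A.4 gives the threshold explicitly. Write $S=\sinh(\theta_2/2)$, $C=\cosh(\theta_2/2)$ and $D=\cosh(\tfrac12\log\tilde\Delta)$. Then $D>1$ solves

$$\tanh(\theta_1/2)=\frac{S(C+D)}{S^2+CD+D^2}, \tag{8}$$

which is a quadratic equation in $D$. If $\theta_1$ and $\theta_2$ tend to zero with their ratio fixed, then $D\to\theta_2/\theta_1$. For weak associations, sensitivity is thus governed by the *ratio* of the two log odds ratios, not by their difference.

If $\theta_1=0<\theta_2$, no finite $\Delta$ explains the finding, because $L(\beta)>0$ for $\beta>0$. Table 2 compares studies that have the same DID on the logit scale.

**Table 2.** Design sensitivity in $\Delta$ when $\Lambda=1$ and $\theta_2-\theta_1=0.4$.

| pretreatment log odds ratio $\theta_1$ | 0 | 0.2 | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| McNemar's test at odds $K$ | 2.6 | 2.6 | 2.6 | 2.6 | 2.6 | 2.6 |
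| test of Section 3.4 | $\infty$ | 34.8 | 11.2 | 6.0 | 3.8 | 2.6 |

One might hope that a test using the concordant pairs could escape this bias altogether. It cannot.

**Result 4.** *Let the quadruples be independent and identically distributed, with four independent responses and log odds ratios $0<\theta_1<\theta_2$. Let $p_T$ and $p_C$ be the period 1 risks in the two groups, and let $B=e^{\theta_2}$. Define $\Delta^\dagger>1$ by*

$$\sinh^2\!\left(\tfrac12\log\Delta^\dagger\right)=\frac{(B-1)\{Bp_C(1-p_T)-p_T(1-p_C)\}}{B(p_T-p_C)^2}.$$

*(a) If $\Delta\ge\Delta^\dagger$, every test with level $\alpha$ in the null model at $(1,\Delta)$, conditional or not, has power at most $\alpha$.*

*(b) If $p_T+p_C=1$, the same holds for all $\Delta\ge\tilde\Delta$. In that case the test of Section 3.4 has the largest design sensitivity among all tests.*

### 3.6 Remarks on Interpretation

For a time-invariant covariate, (4) gives $\theta_{i1}=\theta_{i2}$ whenever $\alpha_i=0$ or $\beta_i=0$. Bias therefore requires both a time trend and a pretreatment difference. Among the four patterns that KSHF take from Campbell, this is their Case D, the one they find least convincing.

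KSHF also give a one-parameter analysis at $\Gamma^2$, based on a model for treatment given the responses. That is a different assumption, and our results do not contradict it. What fails is the translation of $\Gamma$ into $(\Lambda,\Delta)$ for binary outcomes. Given the response, treatment can be associated with a covariate that is otherwise independent of it, so $\Lambda=1$ does not imply $\Gamma=1$.

## 4 Application: Election Day Registration

KSHF report that their one-sided $P$-value for turnout in Wisconsin reaches about 0.05 at $\Gamma\approx1.05$. This corresponds to odds of $\Gamma^2\approx1.10$ in McNemar's test. Under (1), a covariate would need $\Lambda>1.05$ to produce those odds, however strongly it predicted voting.

By Result 1, no association with state of residence is needed. Solving $(\Delta+\Delta^{-1})/2=1.05^2$ gives $\Delta\approx1.57$. A time-invariant covariate of this strength, distributed alike in the two states, makes McNemar's test inconclusive.

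This is the worst case over all group differences, and Table 2 suggests that the discarded quadruples could support a stronger conclusion. The three counts needed for the test of Section 3.4 are not reported by KSHF, so we have not applied it to these data.

## 5 Discussion

With binary outcomes, a hidden covariate need not be a confounder to create a difference-in-differences. An investigator who uses McNemar's test can account for this by replacing $G$ with $K$. An investigator who also counts the quadruples with agreeing signs can let the data limit the bias, and can do so optimally among conditional tests.

Two limits of the analysis should be noted. First, it concerns the hypothesis of no effect, not average effects. Second, we have determined the best design sensitivity among *all* tests only in the setting of Result 4(b). Elsewhere, and particularly for rare outcomes, unconditional tests may do better than conditional ones.

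## Appendices

### A.1 Deriving the Bound for a Time-Invariant Covariate

Recoding the response leaves $|\theta_2-\theta_1|$ unchanged, so take $\beta\ge0$. The two periods share $\ell$ and $x$, and each has its own $c_t\in[0,x]$. By (4),

$$|\theta_2-\theta_1|\le f(\ell,x)+f(x-\ell,x).$$

If $x=0$, the right side is zero. Otherwise, by (3), it increases in $\ell$ for $\ell<x/2$ and decreases afterward. Its maximum over $|\ell|\le\lambda$ is therefore at $\ell=\min(\lambda,x/2)$.

At this maximum, $\ell$ and $x-\ell$ are both nonnegative and nondecreasing in $x$. So the bound is largest at $x=\delta$, where it equals $\log K_0$.

To approach the bound, take these values of $\ell$ and $x$ and let $\beta\to\infty$. Choose $\omega$ in period 1 to maximize $c_1$, so that $c_1\to\delta$. Choose $\alpha_i$ so large that $c_2\to0$. ∎

### A.2 Deriving the Set of Null Frequencies

**The boundary is convex.** Primes denote derivatives in $b$. We have $h_b'=g'/2>0$ and $m_b'=\rho_bh_b'$. Since $g'$ lies in $(0,1)$ and decreases, $\rho_b>1$ and $\rho_b'\ge0$. Direct differentiation gives $r_b'/s_b'=k_b$ and

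$$k_b'=\rho_b'\sinh m_b\cosh h_b+h_b'(\rho_b^2-1)\cosh m_b\cosh h_b>0 .$$

Thus $r_b$ is a strictly convex function of $s_b$ with slope $k_b$, and

$$r_a\ge r_b+k_b(s_a-s_b)\qquad\text{for all } a,b\ge0. \tag{9}$$

Also $k_0=-\sinh f_0\le0$. For $b>0$ we have

$$k_b>\sinh(m_b-h_b), \tag{10}$$

and the right side tends to infinity. So $k_b$ has a unique zero $b_0$.

When $X+Y>0$, write $s=|X-Y|/(X+Y)$ and $r=N/(X+Y)$. Then (7) reads

$$r\ge r_b+k_b(s-s_b)\qquad\text{for all }b\ge b_0.$$

For a vector of the form (2), $s=\tanh|h|$ and $r=\cosh m/\cosh h$.

**Every null vector is in $\mathcal P$.** Choose $a$ with $m_a=|m|$. By (6), $|h|\le h_a$, so $s\le s_a$ and $r\ge r_a$. For $b\ge b_0$ we have $k_b\ge0$, and (9) gives

$$r\ge r_a\ge r_b+k_b(s_a-s_b)\ge r_b+k_b(s-s_b).$$

The set $\mathcal P$ is closed and convex, so it contains the closed convex hull of the null vectors.

**Every point of $\mathcal P$ is in the hull.** The point $(0,0,1)$ is a limit of null vectors as $\beta\to\infty$. Take any other point of $\mathcal P$.

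If $s\ge\sup_bs_b$, then $r\ge r_b$ for all $b\ge b_0$. This is impossible, since $r_b\to\infty$. So either $s=s_b$ for some $b\ge b_0$, or $s<s_{b_0}$, in which case we take $b=b_0$. In both cases $s\le s_b$ and $r\ge r_b$.

The two vectors (2) with $(m,h)=(m_b,\pm h_b)$ are limits of null vectors. Mix them to match the ratio $X:Y$. Then add mass at $(0,0,1)$ to raise $r_b$ to $r$. This proves part (a). It also shows that $\mathcal P$ is generated by these two curves and the point $(0,0,1)$.

**Part (b).** For $w,x\ge0$ we have $f(w,x)\le w$, so $g(\beta)\le\lambda+\beta$. If $\beta\ge0$, then (5) gives $\theta_1,\theta_2\ge-\lambda$. Each discordant pair is therefore positive with probability in $[1/(1+\Lambda),1]$.

The probability $X+Y$ that the two signs differ is bilinear in these two probabilities. Checking the four corners shows that it is at most $\Lambda/(1+\Lambda)$. The case $\beta<0$ is symmetric. Hence $X+Y\le\Lambda N$.

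Conversely, as $\Delta\to\infty$ we have $\{L(b),U(b)\}\to(-\lambda,b+\lambda)$. Letting $b\to\infty$ then yields the vectors $(\Lambda,0,1)/(1+\Lambda)$ and $(0,\Lambda,1)/(1+\Lambda)$. Together with $(0,0,1)$, their convex hull is $\{X+Y\le\Lambda N\}$. The sets $\mathcal P(\Lambda,\Delta)$ are convex and increase with $\Delta$, so the closure of their union contains this hull. ∎

### A.3 Validity and Optimality of the Test

**Part (a).** Given the totals, the $J$ types are independent, and each has a distribution in $\mathcal P$. Backward induction shows that $V_0(\mathbf 0)\ge\Pr(W\ge w)$ for each fixed $w$. Also, $V_0(\mathbf 0)$ is nonincreasing in $w$. Let $w^*$ be the smallest attainable value of $W$ at which $V_0(\mathbf 0)\le\alpha$. If there is none, the test never rejects. Otherwise

$$\Pr(P\le\alpha)=\Pr(W\ge w^*)\le\alpha.$$

For the exponential bound, note that $V_0(\mathbf 0)$ equals $\Pr(W\ge w)$ for the process that draws each type from the maximizing $p$ in the recursion. We use the standard property of an information projection (see, for example, Grünwald, de Heide and Koolen 2024).

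Fix a count vector $\mathbf n$, and let $p^*$ attain the minimum in $W(\mathbf n)$. The minimum is finite because $(1/4,1/4,1/2)\in\mathcal P$. Put $\varphi_k=n_k/(Jp_k^*)$, with $\varphi_k=0$ if $n_k=0$. First-order optimality of $p^*$ gives

$$\sum_kp_k\varphi_k\le1\qquad\text{for all }p\in\mathcal P.$$

So the product of the $\varphi$ values of the $J$ draws has expectation at most one. That product equals $e^{JW(\mathbf n)}$ when the final counts are $\mathbf n$. By Markov's inequality, these counts have probability at most $e^{-JW(\mathbf n)}$. Summing over the at most $(J+1)^2$ count vectors with $W\ge w$ gives the bound.

**Part (b).** The proportions $\mathbf n/J$ converge in probability to $\pi$, and $\mathcal P$ is closed. By Pinsker's inequality, $W$ exceeds a positive constant with probability tending to one. Part (a) then gives $P\to0$ in probability.

**Part (d).** Choose $b$ with $m_b=|m|$. If $|h|\le h_b$, then $(\theta_1,\theta_2)\in\Theta$ and so $\pi\in\mathcal P$. If $|h|>h_b$, then $r<r_b$ and $s>s_b$, so

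$$b\ge b_0\ \text{ and }\ |h|>h_b\quad\Longrightarrow\quad\pi\notin\mathcal P. \tag{11}$$

When $\theta_1\theta_2\ge0$ we have $|m|\ge|h|$. So $|h|>h_b$ implies $m_b>h_b$. By (10), $k_b>0$, and hence $b>b_0$. Now (11) applies.

**Part (c).** A doubly discordant quadruple has four sign patterns: up, down, both positive and both negative. Their probabilities are proportional to $(e^h,e^{-h},e^m,e^{-m})$. We first show that, when $\pi\in\mathcal P$, this distribution is a limit of finite mixtures of null distributions. Choose $b$ with $m_b=|m|$.

If $b\ge b_0$, then (11) gives $(\theta_1,\theta_2)\in\Theta$, and no mixing is needed.

Suppose $b<b_0$, so that $|m|<m_{b_0}$. Inequality (7) at $b_0$ gives $r\ge r_{b_0}$. Therefore

$$\cosh h=\frac{\cosh m}{r}\le\frac{\cosh m_{b_0}}{r_{b_0}}=\cosh h_{b_0}.$$

Mix the four distributions with $(m,h)=(\pm m_{b_0},\pm h_{b_0})$, choosing the two signs independently. Since $|h|\le h_{b_0}$ and $|m|\le m_{b_0}$, we can match both the ratio of up to down and the ratio of both positive to both negative.

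Since $r\ge r_{b_0}$, this mixture can be scaled down to match the up and down probabilities without exceeding the other two. The remaining mass lies on the two patterns with agreeing signs. Point masses on these patterns are null limits as $\beta\to\pm\infty$.

A quadruple that is discordant only in period $t$ is matched exactly by taking $\beta_i=\theta_t$ and equal covariates. A quadruple with no discordant pair has only one possible outcome given its totals.

Thus, for each value of the totals, the conditional distribution of the data is a limit of mixtures of conditional null distributions. The sample space is finite, so a conditional test rejects with conditional probability at most $\alpha$. Averaging over the totals completes the proof. ∎

### A.4 Results for Covariates Unrelated to Treatment

**Equation (8).** When $\Lambda=1$, the value $L(\beta)$ is attained at $\ell=0$, $x=\delta$ and $\omega=e^{-(\beta+\delta)/2}$. Take $\beta=\theta_2$ and $\delta=\log\tilde\Delta$, and put

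$$a_\pm=\{1+e^{-(\beta\pm\delta)/2}\}^{-1}.$$

The treated and control risks are $(a_+,1-a_+)$ or $(a_-,1-a_-)$, each with probability $1/2$. Write $Q_{yz}$ for the probability of treated response $y$ and control response $z$. Then

$$Q_{10}=\tfrac12\sum_\pm a_\pm^2,\qquad Q_{01}=\tfrac12\sum_\pm(1-a_\pm)^2,\qquad Q_{11}=Q_{00}=\tfrac12\sum_\pm a_\pm(1-a_\pm).$$

The addition formulas for hyperbolic functions give

$$Q_{10}-Q_{01}=\frac{S}{C+D},\qquad Q_{10}+Q_{01}=1-\frac{1+CD}{(C+D)^2}.$$

The ratio of these two quantities is $\tanh\{L(\beta)/2\}$. Setting $L(\beta)=\theta_1$ gives (8).

**Result 4.** It suffices to show that the distribution of a quadruple is a limit of mixtures of null distributions with $\lambda_1=\lambda_2=0$. Take $\beta_i=\theta_2$ and $\delta_2=0$. Choose $\mu_i+\alpha_i$ to match the control risk in period 2. This reproduces period 2 exactly and leaves $\mu_i$ free, so only period 1 remains.

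For part (a), define

$$M_1=\frac{p_T-p_C}{B-1},\qquad M_0=1-p_T-M_1,\qquad M_2=\frac{p_T}{B}-M_1 .$$

Since $0<\theta_1<\theta_2$, we have $p_T>p_C$ and $Bp_C(1-p_T)>p_T(1-p_C)$. It follows that $Bp_C>p_T$, so $M_1$ and $M_2$ are positive. Expanding the product gives

$$\frac{M_0M_2}{M_1^2}-1=\sinh^2(d/2)>0,\qquad d=\log\Delta^\dagger,$$

so $M_0>0$ as well. Put

$$\omega_\pm=\sqrt{M_2/M_0}\;e^{\pm d/2},\qquad v_\pm=\frac{M_0e^{\mp d/2}}{2\cosh(d/2)} .$$

Then $\sum_\pm v_\pm\omega_\pm^k=M_k$ for $k=0,1,2$. The weights $w_\pm=v_\pm(1+\omega_\pm)(1+B\omega_\pm)$ are positive and satisfy

$$\sum_\pm w_\pm=M_0+(B+1)M_1+BM_2=1,$$

$$\sum_\pm\frac{w_\pm\omega_\pm}{1+\omega_\pm}=M_1+BM_2=p_C,\qquad \sum_\pm\frac{w_\pm B\omega_\pm}{1+B\omega_\pm}=B(M_1+M_2)=p_T .$$

Take $e^{\mu_i}=\omega_-$ and $\delta_1=d$. Give each subject in period 1 an independent binary covariate with $\Pr(u=1)=w_+$. The two responses are then independent with risks $p_T$ and $p_C$, as required.

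For part (b), let $P_{yz}$ be the distribution of the period 1 pair under the alternative. Since $p_T+p_C=1$,

$$P_{11}=P_{00}=\sqrt{P_{10}P_{01}}.$$

The null distribution $Q$ above has $Q_{10}/Q_{01}=e^{\theta_1}=P_{10}/P_{01}$. By the Cauchy–Schwarz inequality,

$$Q_{11}=Q_{00}\le\sqrt{Q_{10}Q_{01}}.$$

Put $\kappa=P_{10}/Q_{10}$. Then $\kappa Q$ agrees with $P$ on the discordant outcomes and does not exceed $P$ on the concordant ones. So $P$ is a mixture of $Q$ and point masses on the two concordant outcomes. Those point masses are null limits as $\mu_i\to\pm\infty$ with $\mu_i+\alpha_i$ fixed.

Hence no test has power above $\alpha$ when $\Delta\ge\tilde\Delta$. When $\Delta<\tilde\Delta$, Result 3(b) shows that the test of Section 3.4 has power tending to one. ∎
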